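# A Short Proof of the Optimal Speed Policy for a Stochastic DAG Task

Claude

*Autonomous unpublished manuscript*

**Abstract**

A task follows a random path through a Directed Acyclic Graph (DAG) of jobs with independent bounded sizes, and must meet a hard deadline. The processor can run at any speed $s>0$ and then draws power $s^\alpha$, with $\alpha>1$. Anselmi, Gaujal and Gottlieb characterized the online policy of least mean energy through second-order differential equations. We give a short, self-contained proof that treats the whole graph at once. A monotone iteration defines an *effective remaining work*. One exchange of integrals and the arithmetic–geometric mean inequality then show that the optimal speed is this quantity divided by the remaining time. When non-final jobs have densities and satisfy an endpoint condition implicit in the original statement, a change of variable gives the differential equations and shows that they are uniquely solvable. One of the two original boundary conditions is false in general and is not needed.

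**Keywords:** Energy minimization, online scheduling, speed scaling, hard deadline, verification argument.

## 1 Introduction

A processor that does not know how much work lies ahead must balance two risks. Running fast wastes energy if the task turns out to be short, and running slowly forces an expensive acceleration if it turns out to be long. Anselmi, Gaujal and Gottlieb [1] resolve this trade-off for a task that follows a random path in a DAG of stochastic jobs. Their main result, [1, Theorem 5], gives the optimal mean energy and the optimal speed profile of each job. This paper gives a simpler proof of it.

### 1.1 Motivation

The argument of [1] has four stages. It splits a two-job task by the principle of optimality, takes a functional derivative of the resulting cost, extends the outcome by induction to a line of jobs, and then extends it to a DAG. It leads to a second-order equation whose coefficient is singular where the boundary conditions are imposed. The solvability of that equation is taken for granted.

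These stages can be avoided by changing the unknown. If the remaining work $\ell$ is known, the best speed is $\ell$ divided by the remaining time, and

$$\ell^\alpha=\alpha\int_0^\ell(\ell-u)^{\alpha-1}\,\mathrm du .$$

When the remaining work is random, we require this identity to hold in conditional expectation. Its solution plays the role of $\ell$.

### 1.2 Contribution

- For arbitrary bounded job sizes and size-dependent routing, we construct the effective remaining work (Lemma 2) and prove that it yields the unique optimal policy (Theorem 3). This uses no calculus of variations, no principle of optimality, no differential equation and no induction over the graph.
- We deduce the theorem of [1], restated as Theorem 1, under the regularity that its formulas presuppose. The deduction includes existence and uniqueness for its differential equations.
- We show that the extra boundary condition $y_i'(W_i^{\max})=0$ of [1] fails on that paper's own example (Remark 1). Theorem 1 therefore omits it.

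No result of [1] or of the other references is used in the proofs. The discretization algorithms of [1] are outside our scope.

### 1.3 Organization

Section 2 discusses earlier work, Section 3 fixes the model, and Section 4 states the theorem. Sections 5 and 6 contain the proof, and Section 7 concludes.

## 2 Related Work

**Stochastic Speed Scaling.** Lorch and Smith [2] solved the single-job problem. Setting the speed to a reference amount of work divided by the remaining time is an established idea for control-flow graphs. Shin and Kim [3] use average-case paths, and Seo, Kim and Chung [4] optimize the reference amount for blocks of known size. Sequences of jobs with discrete size distributions are treated by Zhang et al. [5] and by Xu, Mossé and Melhem [6], using the scaling of the optimal schedule with the remaining time.

**Control with Power Costs.** In optimal liquidation, Ankirchner, Jeanblanc and Kruse [7] and Kruse and Popier [8] write the value as a power of the remaining budget times the solution of a backward equation. They verify optimality through a relaxed terminal constraint. Our proof follows this pattern, although their costs have exponent $p>1$, whereas ours has the negative exponent $1-\alpha$. A similar feedback rule describes consumption over an uncertain lifetime [9]. Equation (7) below has the form of a recursive utility [10]. Monotone iteration and the ratio argument for uniqueness are classical tools for concave operators [11].

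**Positioning of this Work.** The only earlier proof of Theorem 1 that we know of is the one in [1]. We claim neither the feedback form nor the verification method as new. Our contribution is to apply them to the whole task through a single equation with a bounded solution, which reduces the verification to Tonelli's theorem.

## 3 Energy-Optimization Framework

The model is that of [1], except that we allow any $\alpha>1$ instead of $\alpha\ge2$.

### 3.1 Processing Unit and Task

At speed $s>0$, one unit of work takes time $1/s$ and energy $s^{\alpha-1}$.

The jobs $J_1,\dots,J_K$ are the vertices of a DAG $G$. The size $W_i\ge0$ of $J_i$ has distribution function $F_i$, and $F_i^c:=1-F_i$. We write $M_i=W_i^{\max}\in(0,\infty)$ for the right endpoint of its support, so that $F_i^c>0$ on $[0,M_i)$.

After $J_i$, the task moves to $J_j$, $j\in\mathrm{Succ}(i)$, with probability $p_{ij}(W_i)$, and otherwise stops. The functions $p_{ij}$ are Borel. The pairs (size, routing choice) of distinct jobs are independent. A job without successors is *final*, and $G_i$ denotes the task that starts with $J_i$.

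Let $L\le\sum_iM_i$ be the total work. After $u<L$ units of work, the *state* is $X_u=(i,w)$, where $J_i$ is the running job and $w<W_i$ is the work already done on it. We write $\mathbb E_{i,w}$ for the expectation when the task starts from this state. That is, we condition $G_i$ on $W_i>w$ and discard its first $w$ units of work.

### 3.2 Scheduler

The information $\mathcal F_u$ available after $u$ units of work consists of the completed jobs, their sizes, and the current state. No job is visited twice. Hence this information says only $W_i>w$ about the running job, and nothing about the jobs that may follow it. This is the *Markov property*: given $\mathcal F_u$, on $\{u<L\}$, the rest of the trajectory is distributed as a task started from $X_u$.

A *policy* is a progressively measurable process $s=(s_u)$ of positive speeds. This class includes the policies of [1].

### 3.3 Problem Statement

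For a deadline $D>0$, the remaining time and the mean energy of a policy are

$$T_u:=D-\int_0^u\frac{\mathrm dv}{s_v},\qquad \mathcal E(s):=\mathbb E\int_0^Ls_u^{\alpha-1}\,\mathrm du .\tag{1}$$

The policy is *admissible* if $T_L\ge0$ almost surely. We seek $\mathcal E_G^*(D)$, the infimum of $\mathcal E(s)$ over admissible policies. Policies that agree almost surely for almost every $u<L$ are identified.

## 4 Existing Results and Preliminaries

We now state the result of [1]. Its constants $C_{G_i}$ are defined backward along the edges.

For a final job started with time $t$ left, the constant and the speed profile are those of [2]:

$$C_{G_i}:=\Big(\int_0^{M_i}F_i^c(v)^{1/\alpha}\,\mathrm dv\Big)^{\alpha},\qquad s_i^*(w)=\frac{C_{G_i}^{1/\alpha}}{t\,F_i^c(w)^{1/\alpha}}.\tag{2}$$

For any job, put $g_i(w):=\sum_{j\in\mathrm{Succ}(i)}p_{ij}(w)\,C_{G_j}$. For a non-final job with density $f_i$, consider the equation

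$$\frac{y_i'(w)}{y_i(w)}=\frac1\alpha\,\frac{f_i(w)}{F_i^c(w)}\left(g_i(w)\Big(\frac{y_i(w)}{Y_i(w)}\Big)^{\alpha}-1\right),\qquad Y_i(w):=1+\int_w^{M_i}y_i(v)\,\mathrm dv,\tag{3}$$

and set

$$C_{G_i}:=Y_i(0)^{\alpha-1}\left(\int_0^{M_i}\frac{F_i^c(w)\,\mathrm dw}{y_i(w)^{\alpha-1}}+\int_0^{M_i}\frac{g_i(w)\,\mathrm dF_i(w)}{Y_i(w)^{\alpha-1}}\right).\tag{4}$$

Call a function *regular* if it is positive and continuous on $[0,M_i]$ and locally absolutely continuous on $[0,M_i)$. A *solution* of (3) is a regular function that satisfies it almost everywhere.

**Theorem 1** ([1, Theorem 5], corrected). *Suppose that the task starts with $J_1$. For every non-final job $J_i$, assume that $W_i$ has a density, that the $p_{ij}$ are continuous at $M_i$, and that $\sum_{j\in\mathrm{Succ}(i)}p_{ij}(M_i)>0$. Then the following hold.*

*(a) For every non-final job, (3) has exactly one solution, and it satisfies $y_i(M_i)=g_i(M_i)^{-1/\alpha}$.*

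*(b) With $\tau_1(w):=\int_0^w\mathrm dv/s_1(v)$,*

$$\mathcal E^*_{G}(D)=\frac{C_{G_1}}{D^{\alpha-1}}=\min_{s_1:\ \tau_1(M_1)\le D}\left(\int_0^{M_1}s_1(w)^{\alpha-1}F_1^c(w)\,\mathrm dw+\int_0^{M_1}\frac{g_1(w)\,\mathrm dF_1(w)}{(D-\tau_1(w))^{\alpha-1}}\right),\tag{5}$$

*where the last integral is absent if $J_1$ is final.*

*(c) There is a unique optimal policy. Let $t$ be $D$ minus the time spent on the jobs executed before $J_i$. The policy runs $J_i$ with the profile (2) if $J_i$ is final, and otherwise with*

$$s_i^*(w)=\frac{Y_i(0)}{t\,y_i(w)}.\tag{6}$$

The hypotheses spell out what the formulas of [1] presuppose: (3) involves the density, and the boundary value in (a) must be well defined and finite. Theorem 3 will need none of them. Theorems 2 and 4 of [1] are the cases of two jobs and of a line of jobs.

Besides omitting $y_i'(M_i)=0$, we have fixed two misprinted exponents. The factor $C_{G_j}^\alpha$ in [1, (35)] should be $C_{G_j}$, and $C_K$ in [1, (31)] should be $C_K^{1/\alpha}$.

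## 5 Optimal Speed Policy for an Arbitrary Task

In this section, the size distributions and the routing probabilities are arbitrary.

### 5.1 The Effective Remaining Work

**Lemma 2.** *There is a bounded positive Borel function $r$ on the states $(i,w)$, $0\le w<M_i$, such that*

$$r(i,w)^\alpha=\alpha\,\mathbb E_{i,w}\int_0^Lr(X_u)^{\alpha-1}\,\mathrm du .\tag{7}$$

*Proof.* Let $\Phi r$ be the $\alpha$-th root of the right-hand side. The map $\Phi$ is monotone. With $B:=\alpha\sum_iM_i$, it preserves the bounds $0\le r\le B$, because $\alpha L\le B$.

Take $r_0(i,w):=\int_w^{M_i}F_i^c(v)\,\mathrm dv\in(0,B]$. Keeping only the running job in the expectation gives

$$\Phi r_0(i,w)^\alpha\ \ge\ \frac{\alpha}{F_i^c(w)}\int_w^{M_i}F_i^c(v)\,r_0(i,v)^{\alpha-1}\,\mathrm dv\ =\ \frac{r_0(i,w)^\alpha}{F_i^c(w)}\ \ge\ r_0(i,w)^\alpha .$$

Hence the iterates $\Phi^nr_0$ increase to a limit $r$ with $0<r\le B$. It satisfies (7) by monotone convergence. □

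Fix such an $r$, and put

$$R_u:=r(X_u),\qquad c:=\alpha\,\mathbb E\int_0^LR_u^{\alpha-1}\,\mathrm du .$$

By the Markov property, (7) says that, for every $v\ge0$,

$$\alpha\,\mathbb E\Big[\int_v^LR_u^{\alpha-1}\,\mathrm du\ \Big|\ \mathcal F_v\Big]=R_v^\alpha\qquad\text{on }\{v<L\}.\tag{8}$$

### 5.2 Optimality

**Theorem 3.** *For every task of Section 3, $\mathcal E_G^*(D)=c/D^{\alpha-1}$. The unique optimal policy and its remaining time are*

$$s_u^*=\frac{R_u}{T_u^*},\qquad T_u^*=D\exp\Big(-\int_0^u\frac{\mathrm dv}{R_v}\Big).\tag{9}$$

*Proof.* Consider first a policy $s$ whose remaining time $T_L$ is bounded below by a positive constant. For $u<L$,

$$T_u^{1-\alpha}=D^{1-\alpha}+(\alpha-1)\int_0^u\frac{\mathrm dv}{T_v^{\alpha}s_v}.$$

Multiply by $\alpha R_u^{\alpha-1}$, integrate over $u<L$, and take expectations. In the last term, exchange the two integrals by Tonelli's theorem and apply (8), noting that $T_v$ and $s_v$ are $\mathcal F_v$-measurable. With $q:=R/T$, this gives

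$$\alpha\,\mathbb E\int_0^Lq_u^{\alpha-1}\,\mathrm du=\frac{c}{D^{\alpha-1}}+(\alpha-1)\,\mathbb E\int_0^L\frac{q_v^\alpha}{s_v}\,\mathrm dv .$$

The left-hand side is finite because $q$ is bounded. Therefore

$$\frac{c}{D^{\alpha-1}}=\mathbb E\int_0^L\Big(\alpha q_u^{\alpha-1}-(\alpha-1)\frac{q_u^\alpha}{s_u}\Big)\mathrm du .\tag{10}$$

*Lower bound.* The weighted arithmetic–geometric mean inequality gives
$$\alpha q^{\alpha-1}\le s^{\alpha-1}+(\alpha-1)q^\alpha/s,$$
so the right-hand side of (10) is at most $\mathcal E(s)$. Any admissible policy satisfies $T_L\ge\varepsilon$ when the deadline is moved to $D+\varepsilon$. Hence $\mathcal E(s)\ge c/(D+\varepsilon)^{\alpha-1}$, and we let $\varepsilon\downarrow0$.

*Attainment.* Apply (10) to the policy (9) with $R$ replaced by $R+\varepsilon$. Its remaining time is at least $D\exp(-\sum_iM_i/\varepsilon)$. It satisfies $s\ge q$, so the integrand in (10) is at least $q^{\alpha-1}$. As $\varepsilon\downarrow0$, $q$ increases to $s^*$, and monotone convergence gives $\mathcal E(s^*)\le c/D^{\alpha-1}$.

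In particular, $s^*$ is finite almost everywhere. Since $T^*$ is nonincreasing, almost surely $T_u^*>0$ for all $u<L$. Then $(T^*)'=-T^*/R=-1/s^*$ on $[0,L)$. So $T^*$ is the remaining time of $s^*$, and $s^*$ is admissible.

*Uniqueness.* As functions of $1/s$, the deadline constraint is linear and the energy is strictly convex. □

## 6 Analytic Characterization

It remains to express the policy (9) in the variables of Section 4.

*Proof of Theorem 1.* Let $c_i>0$ be the constant $c$ of the task $G_i$. We show that the $c_i$ obey the recursion (2)–(4), and hence equal the $C_{G_i}$. Fix a job $J_i$, drop its index, and write $r(w)=r(i,w)$ and $g=\sum_jp_{ij}c_j$. Splitting the integral in (7) at the completion of this job gives

$$F^c(w)\,r(w)^\alpha=\int_{(w,M]}g\,\mathrm dF+\alpha\int_w^MF^c(v)\,r(v)^{\alpha-1}\,\mathrm dv .\tag{11}$$

If the job starts with time $t$ left, then by (9) its optimal profile is

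$$s^*(w)=\frac{r(w)}{t}\exp\int_0^w\frac{\mathrm dv}{r(v)}.\tag{12}$$

*Final jobs.* Here $g=0$. Put $z:=(F^c)^{1/\alpha}r>0$. Then (11) reads $z(w)^\alpha=\alpha\int_w^M(F^c)^{1/\alpha}z^{\alpha-1}$, so $z'=-(F^c)^{1/\alpha}$ and $z(w)=\int_w^M(F^c)^{1/\alpha}$. Since $1/r=-z'/z$, (12) becomes $s^*=z(0)/(t\,(F^c)^{1/\alpha})$. Also $c_i=\alpha\int_0^MF^cr^{\alpha-1}=z(0)^\alpha$. This is (2).

*Non-final jobs.* Divide (11) by $F^c(w)$ and let $w\uparrow M$. The first term on the right tends to $g(M)>0$, and the second is $O(M-w)$. Thus $r$ extends to a regular function with $r(M)=g(M)^{1/\alpha}$.

For any regular function $\rho$, put

$$Y(w):=\exp\int_w^M\frac{\mathrm dv}{\rho(v)},\qquad y:=\frac{Y}{\rho}=-Y'.$$

The map $\rho\mapsto y$ is a bijection of the regular functions, with inverse $\rho=(1+\int_w^My)/y$. With $\rho$ in place of $r$, both sides of (11) vanish at $M$. So (11) is equivalent to its derivative, which rearranges to

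$$-\frac{1+\rho'}{\rho}=\frac1\alpha\,\frac{f}{F^c}\Big(\frac{g}{\rho^{\alpha}}-1\Big).$$

The left-hand side is $y'/y$, and $1/\rho=y/Y$, so this is exactly (3). Taking $\rho=r$ gives a solution with $y(M)=g(M)^{-1/\alpha}$, and turns (12) into (6).

For uniqueness, let $\rho$ be any regular solution of (11), and let $\lambda\ge1$ be the maximum of $\rho/r$ and $r/\rho$ over $[0,M]$. Then (11) gives $\rho^\alpha\le\lambda^{\alpha-1}r^\alpha$ and $r^\alpha\le\lambda^{\alpha-1}\rho^\alpha$. Hence $\lambda^\alpha\le\lambda^{\alpha-1}$, so $\lambda=1$ and $\rho=r$.

*Energy.* In the task $G_i$, run $J_i$ with a profile $s_i$ and use the optimal rule afterwards. By Theorem 3 for the tasks $G_j$, the mean energy is the expression minimized in (5), with $i$ in place of $1$. The optimal policy is of this form, so the minimum equals $c_i/D^{\alpha-1}$.

For a non-final job and $D=1$, the optimal profile is $Y(0)/y$, and its remaining time is $Y/Y(0)$. Substituting these shows that $c_i$ is given by (4). Hence $c_i=C_{G_i}$ for all $i$, and (a)–(c) follow. □

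**Remark 1.** The condition $y_i'(M_i)=0$ cannot be added. Take the example of [1]: two consecutive jobs, both uniform on $[0,1]$, with $\alpha=3$. For the first job, $g\equiv\gamma^3$ with $\gamma=3/4$, and (11) reads

$$r(w)^3=\gamma^3+\frac{3}{1-w}\int_w^1(1-v)\,r(v)^2\,\mathrm dv .$$

As $w\uparrow1$, this gives $r(w)=\gamma+(1-w)/2+o(1-w)$ and $Y(w)=1+(1-w)/\gamma+o(1-w)$. The only solution $y=Y/r$ of (3) therefore has

$$y'(1)=-\frac1{2\gamma^2}=-\frac89 .$$

The parenthesis in (3) does vanish at $M$, but it is multiplied by the unbounded factor $f/F^c$.

## 7 Conclusion and Future Work

For independent bounded job sizes and power $s^\alpha$, the optimal speed is the effective remaining work divided by the remaining time. Optimality follows from the single identity (10). The differential equations of [1], where they are defined, are the fixed-point equation (7) written in another variable.

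The argument relies on the homogeneity of the power function and on the absence of a speed limit. Finding an equally short treatment of general convex power functions, or of a finite set of speeds, is a natural next question.
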